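\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Xs}{\mathcal{X}_\star}
\newcommand{\Ys}{\mathcal{Y}_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Fourth-Root Rate of Bundle Method Sketching Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For strictly complementary semidefinite programs with compact solution sets and low rank solutions, Ding and Grimmer proved that a sketched bundle method has primal infeasibility and duality gap $\widetilde O(t^{-1/2})$, and expected distance $\widetilde O(t^{-1/4})$ to the primal solutions. We show that none of these three exponents can be improved. One $3\times3$ problem attains all three for every constant choice of the parameters, from a starting point that depends on the iteration budget. If the proximal parameter is large, a single run attains all three at every late iteration. The fourth root requires multiple dual solutions: with a unique dual solution the distance is $O(t^{-1/2})$, which is again sharp. The budget-dependent lower bounds extend to spectral bundle methods of any fixed bundle size, on problems whose solution rank exceeds that size.
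\end{abstract}

\section{Introduction}
Given $C\in\Sym^n$, $b\in\RR^m$ and a linear map $\A:\Sym^n\to\RR^m$, our subject is the pair
\begin{align}
&\text{maximize}\quad \ip{-C}{X} &&\text{subject to}\quad \A X=b,\quad X\succeq0, \tag{P}\label{P}\\
&\text{minimize}\quad \ip{-b}{y} &&\text{subject to}\quad M(y):=\A^*y-C\preceq0, \tag{D}\label{D}
\end{align}
with solution sets $\Xs$ and $\Ys$. Call the pair \emph{regular} if both sets are nonempty and compact, the optimal values agree, and some $(X^\circ,y^\circ)\in\Xs\times\Ys$ is strictly complementary, that is, $\rank X^\circ+\rank M(y^\circ)=n$. We always take $\alpha>\max_{X\in\Xs}\tr X$. The exact penalty function
\[
F(y)=-\ip{b}{y}+\alpha\max\{\lambda_{\max}(M(y)),0\}
\]
then has the same minimizers and the same minimum value $F_\star$ as \eqref{D} \cite[Lemma 6.1]{storage}.

Ding and Grimmer \cite{source} minimize $F$ by a proximal bundle method with two cuts, proximal parameter $\rho>0$ and descent parameter $\beta\in(0,1)$. The cuts define primal iterates $X_t$, and a random sketch yields rank $r$ approximations $\hat X_t$ without storing $X_t$. For regular problems whose solutions have rank at most $r$, they obtain
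\begin{equation}\label{eq:known}
\|\A X_t-b\|=\widetilde O(t^{-1/2}),\quad
|\ip{C}{X_t}-\ip{b}{y_t}|=\widetilde O(t^{-1/2}),\quad
\EE\dist(\hat X_t,\Xs)=\widetilde O(t^{-1/4}).
\end{equation}
(Matrix norms are Frobenius unless marked.) Their proof starts from the $\widetilde O(1/t)$ rate for $F$ in \cite{DR}. It loses one square root in passing to primal residuals, and another through Sturm's error bound \cite{sturm}.

Later work removed the logarithm \cite{DiazG} and extended the residual bounds to the spectral bundle method of \cite{HR} and its variants \cite{revisit,overview,USBS}. These methods can converge linearly if they compute enough eigenvectors per step \cite{revisit}. With fewer eigenvectors, the exponents in \eqref{eq:known} remain the best we know of, and we know of no matching primal lower bounds. Sharpness of the error bound does not settle the matter, since the iterates need not visit the matrices that make it sharp.

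\paragraph{Our Contributions.}
We show that both square roots are really lost. The example is \eqref{P} with $n=m=3$ and
\begin{equation}\label{E}\tag{E}
\ip{C}{X}=X_{22}+2X_{12}+2X_{23},\quad
\A X=\begin{pmatrix}\tr X\\ 2X_{12}+2X_{23}\\ 2X_{12}+2X_{23}+X_{22}-X_{33}\end{pmatrix},\quad
b=\begin{pmatrix}1\\0\\0\end{pmatrix}.
\end{equation}
It is regular, satisfies both Slater conditions, and has the unique primal solution $X_\star=e_1e_1^\top$.

\begin{theorem}[Worst-Case Lower Bound]\label{thm:worst}
Consider \eqref{E} with any $\alpha>1$, $\beta\in(0,1)$, $\rho>0$ and $r\ge1$. There is $c>0$ such that for every large $T$, some starting point with $F(y_1)-F_\star=O(1/T)$ gives, for all $2\le t\le T$,
\[
\|\A X_t-b\|\ge cT^{-1/2},\qquad \ip{C}{X_t}-\ip{b}{y_t}\ge cT^{-1/2},\qquad \EE\|\hat X_t-X_\star\|\ge cT^{-1/4}.
\]
\end{theorem}

The bounds \eqref{eq:known} hold without logarithms, uniformly over starting points in a sublevel set of $F$ (Lemma~\ref{lem:rates}). Over such starting points, the worst-case cost of reaching expected distance $\epsilon$ on \eqref{E} is therefore $\Theta(\epsilon^{-4})$ iterations. For large $\rho$, the slow behavior also persists forever along one run.

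\begin{theorem}[A Single Slow Run]\label{thm:run}
Consider \eqref{E} with $\alpha>1$, $\beta\in(0,1)$, $r\ge1$ and $\rho\ge6000\alpha/\beta^3$. There is a starting point from which $y_t$ converges to a dual solution that is not strictly complementary and, as $t\to\infty$,
\begin{align*}
F(y_t)-F_\star&=\Theta(t^{-1}), & \|\A X_t-b\|&=\Theta(t^{-1/2}),\\
\ip{C}{X_t}-\ip{b}{y_t}&=\Theta(t^{-1/2}), & \EE\|\hat X_t-X_\star\|&=\Theta(t^{-1/4}).
\end{align*}
\end{theorem}

Replacing $(C,y_1,\rho)$ by $(\lambda C,\lambda y_1,\rho/\lambda)$ with $\lambda>0$ leaves every $X_t$ unchanged. So for each $(\alpha,\beta,\rho)$, some rescaling of \eqref{E} has such a run. Rescaling also covers the choice $\alpha=2$, $\beta=1/2$, $\rho=D_y^{-2}$ made in \cite{source}, where $D_y$ bounds $\|y\|$ on the initial sublevel set. Indeed, $D_y=2\lambda$ is valid for our starting points, and it corresponds to $\rho=1/(4\lambda)$ on \eqref{E}, which is large for small $\lambda$.

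The second square root disappears when the dual solution is unique.

\begin{theorem}[Unique Dual Solutions]\label{thm:unique}
Fix a regular problem and parameters $\alpha,\beta,\rho$.
\begin{enumerate}
\item[(a)] If $\Ys$ is a singleton and all primal solutions have rank at most $r$, then $\EE\dist(\hat X_t,\Xs)=O(t^{-1/2})$, uniformly over starting points in any sublevel set of $F$.
\item[(b)] Suppose $n\ge2$, $\A=\diag$, $b$ is the all-ones vector and $\rank X^\circ=1$. Then both solutions are unique. Moreover, there is $c>0$ such that for every large $T$, some starting point with $F(y_1)-F_\star=O(1/T)$ gives $\EE\|\hat X_t-X^\circ\|\ge cT^{-1/2}$ for all $2\le t\le T$ and $r\ge1$.
\end{enumerate}
\end{theorem}

All our lower bounds concern specific methods with constant $\rho$; they are not oracle lower bounds. We do not prove Theorem~\ref{thm:run} for small $\rho$ on the unscaled problem.

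Two ingredients are borrowed. The idea that square-summable line search steps erase an early error only slowly comes from the Frank--Wolfe lower bound of Canon and Cullum \cite{CC}. Theorem~\ref{thm:unique}(a) is a short consequence of an error bound of Ding and Udell \cite{DU}, and \cite{storage} obtains a comparable accuracy under uniqueness by solving an auxiliary problem. For other algorithms, \cite{ALM} proves an upper bound with the same square root loss for the augmented Lagrangian method, and \cite{KY} studies slow regions of ADMM near degenerate solutions.

\section{Defining The Method And The Hard Starting Points}\label{sec:def}
For $X\succeq0$ with $\tr X\le\alpha$, the affine function $\ell_X(y)=-\ip{b}{y}+\ip{X}{M(y)}$ lies below $F$ and has gradient $\A X-b$. The method keeps a center $y_t$, a query point $z_t$ and an aggregate $X_t$. If $\lambda_{\max}(M(z_t))\ge0$, it sets $W_t=\alpha xx^\top$ for a unit top eigenvector $x$ of $M(z_t)$. Otherwise it sets $W_t=0$. In both cases $\ell_{W_t}(z_t)=F(z_t)$. We start from $z_1=y_1$ and $X_1=W_1$, so the first model has one cut, as in \cite{source}.

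Step $t$ minimizes $\max\{\ell_{X_t},\ell_{W_t}\}+\frac\rho2\|\cdot-y_t\|^2$ exactly.\footnote{We take this subproblem as the definition, as the proofs in \cite{source} do. The closed form for $\theta_t$ printed there agrees with it after null steps.} To state its dual form, put
\[
s_t=\A X_t-b,\qquad g_t=\A W_t-b,\qquad \Phi(y,X)=F(y)-\ell_X(y)+\tfrac1{2\rho}\|\A X-b\|^2 .
\]
Then
\begin{equation}\label{eq:step}
X_{t+1}=(1-\theta_t)X_t+\theta_tW_t,\qquad z_{t+1}=y_t-s_{t+1}/\rho,
\end{equation}
where $\theta_t\in[0,1]$ minimizes $\Phi(y_t,X_{t+1})$. The model value at $z_{t+1}$ is $\ell_{X_{t+1}}(z_{t+1})$, which equals $\ell_{W_t}(z_{t+1})$ if $\theta_t>0$. Let $P_t=F(y_t)-\ell_{X_{t+1}}(z_{t+1})$. If $F(y_t)-F(z_{t+1})\ge\beta P_t$, step $t$ is a \emph{descent step} and $y_{t+1}=z_{t+1}$. Otherwise it is a \emph{null step} and $y_{t+1}=y_t$.

\paragraph{The Sketch.}
The method stores $X_t\Omega$ and $\Gamma X_t$ for independent standard Gaussian $\Omega\in\RR^{n\times(2r+1)}$ and $\Gamma\in\RR^{(4r+3)\times n}$. It outputs $\hat X_t=U[(\Gamma U)^\dagger\Gamma X_t]_r$, where $U$ is the orthonormal QR factor of $X_t\Omega$ and $[\cdot]_r$ is a best rank $r$ approximation. The sketch does not influence $X_t$.

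\paragraph{The Geometry Of The Example.}
In \eqref{E}, write $y=(v,1+a,p)$ and $u=a+p$. We treat $v,a,p,u$ as functions of $y$. Then
\[
M(y)=vI+Q(y),\qquad Q(y)=\begin{pmatrix}0&u&0\\u&p-1&u\\0&u&-p\end{pmatrix},\qquad F(y)=-v+\alpha(v+\varphi)_+,
\]
where $\varphi=\lambda_{\max}(Q(y))$. A feasible $X$ has $\ip CX=X_{22}=X_{33}$, so $\Xs=\{e_1e_1^\top\}$ and $F_\star=0$. The set $\Ys$ is the segment $v=u=0$, $0\le p\le1$, on which $-M(y)=\diag(0,1-p,p)$. Its interior points are strictly complementary, but its endpoint $\bar y=(0,1,0)$ is not. Slater points are $I/3$ and $(-1,1,0)$. Appending an identity block to $C$ and zero blocks to the constraint matrices does not change the runs, so the example exists for every $n\ge3$.

We have $F\ge\varphi+\min\{1,\alpha-1\}|v+\varphi|$. Testing $Q$ on $e_1$, $e_3$ and $(1,u,0)$ therefore gives
\begin{equation}\label{eq:Flow}
|v|+(-p)_+=O(F(y)),\qquad F(y)\ge\varphi\ge(1+p)u^2/(1+u^2).
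\end{equation}
If $0\le p\le1/2$ and $\|x\|=1$, then $x^\top Qx\le2ux_2(x_1+x_3)-x_2^2/2\le4u^2$. Hence
\begin{equation}\label{eq:Fup}
F(y)\le4\alpha u^2\qquad\text{when } v=0,\ 0\le p\le1/2.
\end{equation}
If $u>0$, Perron--Frobenius theory shows that $\varphi$ is simple and is the only eigenvalue with a positive eigenvector $x$. This vector satisfies
\begin{equation}\label{eq:eig}
\varphi x_1=ux_2=(\varphi+p)x_3,\qquad (1+\varphi-p)x_2=u(x_1+x_3).
\end{equation}

Informally, the best value of $F$ over $v$ is about $(a+p)^2$ for $p>0$. When $a>0$, descent pushes $p$ toward the boundary $p=0$. The third constraint balances this push when $x_3^2\approx2a$. The entry $X_{13}$, which appears nowhere in the data, is then of order $\sqrt a$, while the residuals are of order $a$ and $F$ is of order $a^2$.

\paragraph{The Starting Points.}
We start where this balance is exact. For small $h>0$, let $k>0$ solve $k^2+2k(1+h)=h^2$, and define $y^h$ by
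\[
u=\frac{k}{1+h+k^2(1-2h)/h},\qquad p=\frac{uk(1-h)}{h},\qquad v=-uk .
\]
The unit vector $x^h$ proportional to $(1,k,h)$ satisfies \eqref{eq:eig} with $\varphi=uk$. So $M(y^h)\preceq0$, and its kernel is spanned by $x^h$. As $h\to0$,
\begin{equation}\label{eq:start}
a(y^h)\sim k\sim\tfrac{h^2}2,\quad p(y^h)\sim\tfrac{h^3}4,\quad F(y^h)=-v(y^h)\sim\tfrac{h^4}4,\quad \A(x^hx^{h\top})=(1,\sigma,0),\quad \sigma\sim h^2.
\end{equation}

\section{Other Problems And Larger Bundles}
Theorem~\ref{thm:unique}(b) covers every $\mathbb Z_2$ synchronization or Max-Cut relaxation with a strictly complementary rank one solution. Matrix completion, another class tested in \cite{source}, can exhibit the fourth root. Consider completing $\left(\begin{smallmatrix}1&?&0\\ ?&0&0\end{smallmatrix}\right)$ with least nuclear norm. Its standard formulation is \eqref{P} with
\begin{equation}\label{MC}
n=5,\qquad C=I,\qquad \A X=(X_{13},X_{24},X_{15},X_{25}),\qquad b=(1,0,0,0).
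\end{equation}

\begin{theorem}[Matrix Completion]\label{thm:mc}
Problem \eqref{MC} is regular and has a unique primal solution, of rank one. The distance bound of Theorem~\ref{thm:worst} holds for it whenever $\alpha>2$, $\beta\in(0,1)$, $\rho>(\alpha-2)/8$ and $r\ge1$.
\end{theorem}

This range includes the experimental setting $\rho=1$, $\alpha=2\tr X_\star$ of \cite{source}.

Next we recall $(r_p,r_c)$-SpecBM \cite[Section 2.2]{revisit}. Let $\bar r=r_p+r_c$. The method starts from $y_0$, $\bar X_0=0$ and a matrix $V_0$ with $\bar r$ orthonormal columns. Step $t$ minimizes $\Phi(y_t,\cdot)$ over
\[
\{\omega\bar X_t+V_tSV_t^\top:\ \omega\ge0,\ S\succeq0,\ \omega\tr\bar X_t+\tr S\le\alpha\},
\]
obtaining $X_t=\omega_t\bar X_t+V_tS_tV_t^\top$. It sets $z_{t+1}=y_t-s_t/\rho$ and applies the same descent test. Removing the top $r_p$ eigencomponents of $V_tS_tV_t^\top$ from $X_t$ gives $\bar X_{t+1}$. Their eigenvectors, together with $r_c$ top eigenvectors of $M(z_{t+1})$, are orthonormalized to give $V_{t+1}$.

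\begin{theorem}[Spectral Bundles]\label{thm:spec}
For every $r_p\ge0$ and $r_c\ge1$ there is a regular problem, with a unique primal solution $X_\star$ of rank greater than $\bar r$, with the following property. For all $\alpha>\tr X_\star$, $\beta\in(0,1)$, $\rho>0$ and $r\ge\rank X_\star$, the conclusion of Theorem~\ref{thm:worst} holds for $(r_p,r_c)$-SpecBM, started from a suitable $y_0$ and a suitable set $V_0$ of top eigenvectors of $M(y_0)$.
\end{theorem}

Thus the primal feasibility and duality gap exponents that \cite[Theorem 3.1]{revisit} gives under strict complementarity are sharp for every bundle size.

\appendix
\section{Proofs of the Lower and Upper Bounds}
All problems below are regular, and starting points lie in a fixed sublevel set of $F$, which is compact because $\Ys$ is. Constants $c>0$, and those in $O(\cdot)$, depend only on the problem, this set, and $\alpha,\beta,\rho$. They may change from line to line. Put $Z^\circ=-M(y^\circ)$ and
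\[
\delta_t=F(y_t)-F_\star,\qquad \Delta_t=\Phi(y_t,X_{t+1}),\qquad \Psi_t=\Delta_t+2\delta_t/\beta .
\]

\subsection{Auxiliary lemmas}
We use three published facts.

\begin{lemma}\label{lem:cited}
\begin{enumerate}
\item[(a)] \emph{(\cite{tropp}, as stated in \cite[Lemma A.1]{source}.)} $\EE\|X-\hat X\|\le3\sqrt2\,\|X-[X]_r\|$.
\item[(b)] \emph{(\cite{sturm}, \cite[Theorem 2]{ALM}.)} On each sublevel set, $F(y)-F_\star\ge\mu\dist^2(y,\Ys)$ for some $\mu>0$.
\item[(c)] \emph{(\cite[Corollary 1]{DU}.)} If $X\succeq0$ and $\tr X\le\alpha$, then $\dist(X,\Xs)=O(\|\A X-b\|+\ip{Z^\circ}{X}^{1/2})$.
\end{enumerate}
\end{lemma}

By (a), if all solutions have rank at most $r$, then $\EE\dist(\hat X,\Xs)\le(1+3\sqrt2)\dist(X,\Xs)$. Also, for $X\succeq0$, $r\ge1$ and any unit vector $e$,
\begin{equation}\label{eq:tail}
\EE\|X-\hat X\|\le3\sqrt2\,(\tr X-e^\top Xe).
\end{equation}
The next two lemmas put standard bundle estimates \cite{DR,DiazG,source} in the form we need.

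\begin{lemma}[Potential]\label{lem:pot}
For all $t\ge1$, $y'\in\RR^m$ and $y_\star\in\Ys$,
\begin{align}
&\|s_{t+1}\|^2/(2\rho)\le\Delta_t\le P_t\le2\Delta_t,\label{p1}\\
&\Delta_t\ge F(y_t)-F(y')-\tfrac\rho2\|y'-y_t\|^2,\label{p2}\\
&\Psi_{t+1}\le\Psi_t-\|s_{t+2}-s_{t+1}\|^2/(2\rho),\label{p3}\\
&\Psi_{t+1}\le2\delta_t/\beta\quad\text{if step $t$ is a descent step},\label{p4}\\
&\|y_t-y_\star\|^2\le\|y_1-y_\star\|^2+2\delta_1/(\beta\rho),\label{p5}\\
&\ip{-M(y_\star)}{X_{t+1}}\le\Psi_t+\|s_{t+1}\|\,\|y_t-y_\star\|.\label{p6}
\end{align}
These remain true if $X_{t+1}$ minimizes $\Phi(y_t,\cdot)$ over any convex subset of $\{X\succeq0:\tr X\le\alpha\}$ containing $X_t$.
\end{lemma}
\begin{proof}
Write $\ell=\ell_{X_{t+1}}$ and $s=s_{t+1}$. Since $\ell\le F$ and $P_t=\Delta_t+\|s\|^2/(2\rho)$, we get \eqref{p1}. The inequality $F(y')\ge\ell(y_t)+\ip{s}{y'-y_t}$ and Young's inequality give \eqref{p2}.

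After a null step, $\Phi(y_{t+1},X_{t+1})=\Delta_t$. After a descent step, $F(z_{t+1})-\ell(z_{t+1})\le P_t$, so
\[
\Phi(y_{t+1},X_{t+1})\le2P_t\le2(\delta_t-\delta_{t+1})/\beta.
\]
Expanding the quadratic $\Phi(y_{t+1},\cdot)$ at its constrained minimizer $X_{t+2}$ gives
\[
\Delta_{t+1}\le\Phi(y_{t+1},X_{t+1})-\|s_{t+2}-s_{t+1}\|^2/(2\rho).
\]
Together these prove \eqref{p3} and \eqref{p4}.

At a descent step, $\rho\ip{y_t-y_{t+1}}{y_{t+1}-y_\star}=\ell(y_{t+1})-\ell(y_\star)\ge-P_t$. So the squared distance to $y_\star$ grows by at most $2P_t/\rho\le2(\delta_t-\delta_{t+1})/(\beta\rho)$, which sums to \eqref{p5}. Finally, $\ip{-M(y_\star)}{X_{t+1}}=F_\star-\ell(y_\star)\le F(y_t)-\ell(y_t)+\ip{s}{y_t-y_\star}$ gives \eqref{p6}.
\end{proof}

\begin{lemma}[Upper Bounds At Every Iterate]\label{lem:rates}
We have $\Delta_t\ge c\delta_t$ and $\Psi_t=O(1/t)$. Both $\|s_t\|$ and $|\ip C{X_t}-\ip b{y_t}|$ are $O(t^{-1/2})$, and $\dist(X_t,\Xs)=O(t^{-1/4})$.
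\end{lemma}
\begin{proof}
In \eqref{p2}, move from $y_t$ a fraction $\min\{1,\mu/\rho\}$ of the way to its projection on $\Ys$. Convexity and Lemma~\ref{lem:cited}(b) give $\Delta_t\ge\frac12\min\{1,\mu/\rho\}\delta_t$. Hence $\Delta_t\ge c\Psi_t$.

A descent step has $\Psi_{t+1}\le\Psi_t-\Delta_t$ by \eqref{p4}. A null step has $(\ell_{W_{t+1}}-\ell_{X_{t+1}})(z_{t+1})\ge(1-\beta)\Delta_t$, and so
\[
\Delta_{t+1}\le\min_{\theta\in[0,1]}\Big\{\Delta_t-\theta(1-\beta)\Delta_t+\tfrac{\theta^2}{2\rho}\|g_{t+1}-s_{t+1}\|^2\Big\}.
\]
Since $g_t$, $s_t$ and $\Psi_t$ are bounded, both cases give $\Psi_{t+1}\le\Psi_t-c\Psi_t^2$. Thus $\Psi_t=O(1/t)$.

By \eqref{p1}, \eqref{p6} and Lemma~\ref{lem:cited}(b), each of $\|s_t\|$, $\ip{Z^\circ}{X_t}$ and $\dist(y_t,\Ys)$ is $O(t^{-1/2})$. The gap equals $\ip{Z^\circ}{X_t}+\ip{y^\circ}{s_t}+\ip{b}{y^\circ-y_t}$, and $\ip b\cdot$ is constant on $\Ys$, so the gap is $O(t^{-1/2})$. Lemma~\ref{lem:cited}(c) bounds the distance.
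\end{proof}

\begin{lemma}[Short Steps]\label{lem:short}
Suppose $b\ne0$. If $\Psi_i$ is below a small constant, then $\sum_{t>i}\theta_t^2=O(\Psi_i)$.
\end{lemma}
\begin{proof}
The queries lie in a fixed bounded set. We claim $\|g_t\|\ge2c_0$ for a constant $c_0>0$. Otherwise compactness gives $z$ and $W\succeq0$ with $\tr W\in\{0,\alpha\}$, $\A W=b$ and $-\ip CW=\ell_W(z)=F(z)\ge F_\star$. Then $W\in\Xs$, although every solution has trace in $(0,\alpha)$.

If $\Psi_i$ is small, then $\|s_t\|\le c_0$ for all $t>i$. Hence $\|s_{t+1}-s_t\|=\theta_t\|g_t-s_t\|\ge c_0\theta_t$. Now sum \eqref{p3}.
\end{proof}

\begin{lemma}[Slow Start]\label{lem:slow}
Let $\Xs=\{x_\star x_\star^\top\}$ and $b\ne0$. Consider starting points $y_1$ and vectors $x\to x_\star$, indexed by $\eta\downarrow0$. Let $d=\dist(x,\RR x_\star)$, and suppose that
\begin{enumerate}
\item[(i)] $M(y_1)\preceq0$, with kernel spanned by $x$;
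\item[(ii)] $\delta_1=O(\eta^2)$ and $\|\A(xx^\top)-b\|=O(\eta)$;
\item[(iii)] $M(z_2)\prec0$;
\item[(iv)] $\eta^2+\eta\|y_1-y^\circ\|=O(d^2)$.
\end{enumerate}
For small $\eta$, step $1$ is null, $\Psi_2=O(\eta^2)$, and $X_3=\tau xx^\top$, where $\tau\to1$ minimizes $\|\tau\A(xx^\top)-b\|$. For $t\ge3$,
\begin{equation}\label{eq:split}
X_t=\pi_t\tau xx^\top+R_t,\qquad R_t\succeq0,\qquad \tr R_t\le\alpha(1-\pi_t)=O(\eta\sqrt t),
\end{equation}
where $\pi_t=\prod_{3\le j<t}(1-\theta_j)$. Moreover, $\EE\|\hat X_t-x_\star x_\star^\top\|\ge cd$ for $2\le t\le c\eta^{-2}$.
\end{lemma}
\begin{proof}
By (i), $X_2=\alpha xx^\top/\|x\|^2$, so $s_2\to(\alpha/\|x_\star\|^2-1)b\ne0$. By \eqref{p1}, $\beta P_1>\delta_1$ for small $\eta$, and step $1$ is null. By (iii), $W_2=0$. Hence $X_3=\tau xx^\top$, where $\tau\in[0,\alpha/\|x\|^2]$ minimizes
\[
\Phi(y_1,\tau xx^\top)=\|\tau\A(xx^\top)-b\|^2/(2\rho).
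\]
Comparing with $\tau=1$ gives $\Psi_2=O(\eta^2)$ and $\tau\to1$, so the bounds on $\tau$ are inactive. Lemma~\ref{lem:short} and Cauchy--Schwarz give $1-\pi_t\le\sum_{3\le j<t}\theta_j=O(\eta\sqrt t)$. This proves \eqref{eq:split}.

Let $e=x_\star/\|x_\star\|$, and let $f\perp e$ be the unit vector with $f^\top x=d$. The kernel of $Z^\circ$ is $\RR e$. So for $t\ge3$, \eqref{p5}, \eqref{p6} and (iv) give
\[
f^\top X_tf\le\tr X_t-e^\top X_te=O(\ip{Z^\circ}{X_t})=O(d^2).
\]
Since $0\preceq R_t\preceq X_t$, it follows that $|e^\top R_tf|=O(d\sqrt{1-\pi_t})$. For $t\le c\eta^{-2}$ with $c$ small,
\[
e^\top(X_t-x_\star x_\star^\top)f=\pi_t\tau(e^\top x)d+e^\top R_tf\ge\|x_\star\|d/2 .
\]
By \eqref{eq:tail}, sketching changes this by $O(d^2)$ in expectation, and $d\to0$. The same two estimates hold directly for the rank one matrix $X_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}\label{sec:worst}
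Apply Lemma~\ref{lem:slow} with $y_1=y^h$, $x=x^h$ and $\eta=h^2$, so that $d\sim h$. Conditions (i), (ii) and (iv) follow from Section~\ref{sec:def}. At $z_2$ we have $v\to-(\alpha-1)/\rho$ and $\varphi\to0$, which gives (iii). The lemma yields $\EE\|\hat X_t-X_\star\|\ge ch$ for $2\le t\le ch^{-4}$.

For the residuals, note that $\|y_1-\bar y\|=O(h^2)$ and $-M(\bar y)=e_2e_2^\top$. For $t\ge3$, \eqref{p1}, \eqref{p5} and \eqref{p6} give
\begin{equation}\label{eq:diag}
\|s_t\|=O(h^2),\qquad (X_t)_{22}=O(h^4),\qquad (X_t)_{33}=(X_t)_{22}+(s_t)_2-(s_t)_3=O(h^2).
\end{equation}
Thus $|(R_t)_{12}|=O(h^2(R_t)_{11}^{1/2})$ and $|(R_t)_{23}|=O(h^3)$. After decreasing $c$, for $t\le ch^{-4}$ we get
\begin{equation}\label{eq:res}
\ip C{X_t}\ge(s_t)_2=\pi_t\tau\sigma+2(R_t)_{12}+2(R_t)_{23}\ge h^2/2 .
\end{equation}
For $t=2$ the same bound follows from $(s_2)_2=\alpha\sigma$. Finally, with $\kappa=\alpha/\tr X_\star>1$,
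\begin{equation}\label{eq:by}
(\kappa-1)\ip b{y_t}=\ell_{\kappa X_\star}(y_t)\le F(y_t)=O(h^4).
\end{equation}
So the gap is at least $h^2/4$. Choose $h=(c/T)^{1/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:run}}
Start from $y^h$ with $h$ small. Here $o(1)$ denotes a quantity that tends to zero with $h$, uniformly in $t$. Put $a_t=a(y_t)$ and $H_t=a_t^{3/2}$. From Section~\ref{sec:worst} and Lemma~\ref{lem:slow},
\begin{equation}\label{eq:init}
y_2=y_1,\qquad W_2=0,\qquad s_3=(-\sigma^2,\sigma,0)/(1+\sigma^2),\qquad \Delta_2\le\sigma^2/(2\rho).
\end{equation}
The main task is to bound $p(z_t)$ above by a constant times $H_t$ for all $t\ge3$. By \eqref{eq:eig}, every eigenvector used then has $x_3/x_1\ge c\sqrt{a_t}$. We first assume a weaker bound: call $t\ge2$ \emph{admissible} if $p(y_j)\le a_j/4$ for all $j\le t$. The index $2$ is admissible by \eqref{eq:start}.

\begin{lemma}[Coarse Estimates]\label{lem:coarse}
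For small $h$ and admissible $t$:
\begin{enumerate}
\item[(a)] $a_t>0$, $\ a_t^2/2\le\delta_t\le14\alpha a_t^2$, and $\Psi_t\le42\alpha a_t^2/\beta$;
\item[(b)] $\frac78a_t\le a_{t+1}\le a_t$, $\ \frac12a_{t+1}\le u(z_{t+1})\le2a_{t+1}$, and $|p(z_{t+1})|\le a_{t+1}$;
\item[(c)] each nonzero $W_j$ with $j\le t+1$ equals $\alpha xx^\top$ with $x>0$ and $a_j/3\le x_2\le3a_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:start} and \eqref{eq:init}, (a) holds at $t=2$ and (c) holds for $j\le2$. Suppose that $t$ is admissible, $0<a_t\le a_1$, the upper bounds in (a) hold, and (c) holds for $j\le t$.

By \eqref{eq:Flow}, $|v(y_t)|+(-p(y_t))_+=O(a_t^2)$. So $(1-o(1))a_t\le u(y_t)\le\frac54a_t$, and \eqref{eq:Flow} gives $\delta_t\ge a_t^2/2$. The choice of $\rho$ gives
\[
\|z_{t+1}-y_t\|\le\sqrt{2\Psi_t/\rho}\le\beta a_t/8.
\]
The matrix $X_{t+1}$ is entrywise nonnegative, so $(s_{t+1})_2\ge0$. Thus $(1-\beta/8)a_t\le a_{t+1}\le a_t$, and (b) follows. At $z_{t+1}$ we have $u>0$ and $\varphi,p=o(1)$. The last equation of \eqref{eq:eig}, with $\sqrt{1-x_2^2}\le x_1+x_3\le\sqrt2$, now gives (c) for $j=t+1$.

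It remains to pass the upper bounds in (a) to $t+1$. A null step preserves them by \eqref{p3}. For a descent step, let $y'$ have $v=0$, $a=a_t$ and $p=p(y_t)_+$. Then $\|y'-y_t\|=O(a_t^2)$, and $F(y')\le\frac{25}4\alpha a_t^2$ by \eqref{eq:Fup}. So \eqref{p2} gives $\Delta_t\ge\delta_t-7\alpha a_t^2$, and
\[
\delta_{t+1}\le\delta_t-\beta\Delta_t\le(1-\beta/2)\,14\alpha a_t^2\le14\alpha a_{t+1}^2 .
\]
By \eqref{p4}, $\Psi_{t+1}\le28\alpha a_t^2/\beta\le42\alpha a_{t+1}^2/\beta$.
\end{proof}

For admissible $t\ge3$, it follows that $\|y_t-\bar y\|$, $\|s_t\|$ and $\|s_{t+1}\|$ are $O(a_t)$. In particular $\tr X_t$ and $\tr X_{t+1}$ are $1+O(a_t)$. Since $\tr W_t\in\{0,\alpha\}$, we also have $\theta_t=O(a_t)$.

\begin{lemma}[Counting Descent Steps]\label{lem:count}
There is a constant $N\ge1$, independent of $h$, with the following property. If $t$ is admissible, $i\ge3$, and steps $i,\dots,t$ include $N$ descent steps, then $\prod_{j=i}^t(1-\theta_j)\le1/2$.
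\end{lemma}
\begin{proof}
The product is at most $(X_{t+1})_{22}/(X_i)_{22}$. Lemma~\ref{lem:coarse} gives $(X_i)_{22}\ge(a_i/3)^2\tr X_i\ge c\delta_i$. Inequality \eqref{p6} at $\bar y$ gives $(X_{t+1})_{22}=O(a_t^2)=O(\delta_t)$. By Lemma~\ref{lem:rates}, each descent step multiplies $\delta_j$ by at most $1-c$. So the product is $O((1-c)^{N-1})$.
\end{proof}

Let $\tilde z_t=y_t-s_t/\rho$. This point equals $z_t$ if step $t-1$ is null, and $2z_t-y_{t-1}$ otherwise. By \eqref{eq:step},
\begin{equation}\label{eq:move}
z_{t+1}=\tilde z_t-\theta_t(g_t-s_t)/\rho=(1-\theta_t)\tilde z_t+\theta_t(y_t-g_t/\rho).
\end{equation}
The next lemma shows that a query cannot rebound from the region $p<0$.

\begin{lemma}[No Rebound]\label{lem:rebound}
For admissible $t\ge3$,
\[
p(z_{t+1})\le p(\tilde z_t)_++\theta_t\,p(y_t)_++O(a_t^2).
\]
The last term can be omitted if $(g_t)_3\ge0$.
\end{lemma}
\begin{proof}
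If $(g_t)_3\ge0$, which includes the case $W_t=0$, the claim follows from \eqref{eq:move}. For the other case we use that
\begin{equation}\label{eq:active}
\ell_{W_t}(z_{t+1})=\delta_t-P_t=O(a_t^2)\qquad\text{whenever }\theta_t>0.
\end{equation}

We first show by induction that $v(\tilde z_t)\le Ka_t^2$ for a constant $K$. If $t=3$ or step $t-1$ is a descent step, this follows from \eqref{eq:init} and \eqref{eq:Flow}. Otherwise $\tilde z_t=z_t$ and $a_t=a_{t-1}$. If $\theta_{t-1}=0$ or $W_{t-1}\ne0$, then $v(z_t)\le v(\tilde z_{t-1})$ by \eqref{eq:move}. In the remaining case, $v(z_t)=-\ell_{W_{t-1}}(z_t)=O(a_t^2)$ by \eqref{eq:active}. No case requires increasing $K$.

Now let $W_t=\alpha xx^\top$. We may assume $\theta_t>0$ and $p(z_{t+1})>0$. Since $x_2$ and $u(z_{t+1})$ are $O(a_t)$,
\[
\ell_{W_t}(z_{t+1})=(\alpha-1)v(z_{t+1})-\alpha x_3^2\,p(z_{t+1})+O(a_t^2).
\]
So \eqref{eq:active} gives $v(z_{t+1})\ge-O(a_t^2)$. But $v(z_{t+1})=v(\tilde z_t)-\theta_t(\alpha-\tr X_t)/\rho$. Hence $\theta_t=O(a_t^2)$, and $\|z_{t+1}-\tilde z_t\|=O(a_t^2)$.
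\end{proof}

\begin{lemma}[Trapping]\label{lem:trap}
Let $B=14\cdot4^{N+1}$. For small $h$, every $t\ge3$ is admissible and satisfies $p(z_t)\le BH_t$.
\end{lemma}
\begin{proof}
Call $j\ge3$ \emph{high} if $p(z_j)>12H_j$. Suppose $j$ is high and admissible, and $W_j=\alpha xx^\top$. Then \eqref{eq:eig} gives $x_3\le u(z_j)x_2/p(z_j)\le\sqrt{a_j}/2$. Since $(g_j)_3\ge\alpha(2x_2(x_1+x_3)-x_3^2)$, we obtain
\begin{equation}\label{eq:high}
(g_j)_3\ge(a_j/3)\tr W_j .
\end{equation}
This also holds if $W_j=0$.

By \eqref{eq:init}, $p(z_3)=p(y_3)=p(y_1)$. So by \eqref{eq:start}, the index $3$ is admissible and not high. Assume the lemma up to $t$. Each center is $y_1$ or a query with index at least $3$, so $p(y_j)\le BH_j$ for $j\le t$. Let $i\in[3,t]$ be the last index that is not high.

\emph{The excursion after $i$ is short.} Take $j\in(i,t]$ such that steps $i+1,\dots,j-1$ include at most $N$ descent steps. Then $a_j\ge(7/8)^{N+1}a_i$. Write $X_j=\pi X_{i+1}+R$ with $\pi=\prod_{i<l<j}(1-\theta_l)$. Summing \eqref{eq:high} with the weights that form $R$ gives
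\[
(s_j)_3-\pi(s_{i+1})_3\ge(a_j/3)\tr R=(a_j/3)\big(1-\pi+O(a_i)\big).
\]
For $l\in\{i+1,j\}$ we have $0<p(z_l)\le BH_i$, and so $(s_l)_3=\rho(p(y_{l-1})-p(z_l))=O(H_i)$. Hence $1-\pi=O(\sqrt{a_i})=o(1)$. By Lemma~\ref{lem:count}, these steps in fact include fewer than $N$ descent steps. Induction on $j$ now shows that steps $i+1,\dots,t-1$ include fewer than $N$ descent steps. Taking $j=t$ if $i<t$, and using $\theta_i,\theta_t=o(1)$, we also get
\[
\theta_i+\dots+\theta_t=o(1).
\]

\emph{A short excursion stays low.} Put $m_j=p(z_j)_++H_i$ for $i\le j\le t+1$, so that $m_i\le13H_i$. Let $\chi_j=2$ if step $j-1$ is a descent step, and $\chi_j=1$ otherwise. For $i\le j\le t$ we have $p(y_{j-1})\ge-O(a_i^2)\ge-H_i$, and hence $p(\tilde z_j)_++H_i\le\chi_jm_j$. Lemma~\ref{lem:rebound} and \eqref{eq:high} give
\[
m_{j+1}\le\chi_jm_j+\theta_jBH_i ,
\]
with an extra term $O(a_i^2)$ only when $j=i$. At most $N+1$ of $\chi_i,\dots,\chi_t$ equal $2$, so
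\[
p(z_{t+1})\le2^{N+1}(13+o(1))H_i\le14\cdot2^{N+1}H_i .
\]
Steps $i,\dots,t$ include at most $N+1$ descent steps, so $H_i\le2^{N+1}H_{t+1}$. Therefore $p(z_{t+1})\le BH_{t+1}$. Finally, $p(y_{t+1})\le BH_{t+1}\le a_{t+1}/4$ for small $h$, so $t+1$ is admissible.
\end{proof}

We can now finish the proof. Fix a small $h$ and let $t\to\infty$. By Lemmas~\ref{lem:rates} and~\ref{lem:coarse}, $0<a_t^2\le2\delta_t=O(1/t)$. So $y_t\to\bar y$, and there are infinitely many descent steps.

For large $t$, let $i$ be the largest index such that steps $i,\dots,t$ include $N$ descent steps. Then $\Psi_{i-1}=O(a_{i-1}^2)=O(a_t^2)$. By Lemmas~\ref{lem:count} and~\ref{lem:short},
\[
\frac14\le\Big(\sum_{j=i}^t\theta_j\Big)^2\le t\sum_{j\ge i}\theta_j^2=O(ta_t^2).
\]
Thus $a_t=\Theta(t^{-1/2})$ and $\delta_t=\Theta(1/t)$.

Consider a nonzero $W_j=\alpha xx^\top$ with $3\le j\le t$. At $z_j$ we have $\varphi\ge a_j^2/5$ by \eqref{eq:Flow}, and $p\le Ba_j^{3/2}$ by Lemma~\ref{lem:trap}. So \eqref{eq:eig} and Lemma~\ref{lem:coarse}(c) give
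\[
x_3/x_1=\varphi/(\varphi+p)\ge c\sqrt{a_t},\qquad 2x_2(x_1+x_3)\ge a_t/2 .
\]
The vector $x^h$ defining $W_1$ satisfies both lower bounds as well. Since $X_t$ is a nonnegative combination of these matrices,
\[
(X_t)_{13}\ge c\sqrt{a_t}\,(X_t)_{11},\qquad \ip C{X_t}\ge(s_t)_2\ge\tfrac12a_t\tr X_t .
\]
Here $(X_t)_{11}$ and $\tr X_t$ tend to $1$, and $|\ip b{y_t}|=O(1/t)$ by \eqref{eq:Flow}. By \eqref{eq:tail}, the expected sketching error is $O((X_t)_{22}+(X_t)_{33})=O(\ip{Z^\circ}{X_t})=O(t^{-1/2})$. This proves the three primal lower bounds. The matching upper bounds are in Lemma~\ref{lem:rates}. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}
(a) Here $\Ys=\{y^\circ\}$, so Lemmas~\ref{lem:cited}(b) and~\ref{lem:rates} give $\|y_t-y^\circ\|=O(t^{-1/2})$. Then \eqref{p6} gives $\ip{Z^\circ}{X_t}=O(1/t)$. Apply parts (c) and (a) of Lemma~\ref{lem:cited}.

(b) Write $X^\circ=x_\star x_\star^\top$ with $x_\star\in\{\pm1\}^n$. Every primal solution has range in $\ker Z^\circ=\RR x_\star$, and every dual solution satisfies $M(y)x_\star=0$. So both are unique. Fix a unit vector $f\perp x_\star$ and put
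\[
x=x_\star+\eta f,\qquad (y_1)_i=y^\circ_i+(Z^\circ x)_i/x_i .
\]
Then $d=\eta$, $\|y_1-y^\circ\|=O(\eta)$ and $M(y_1)x=0$. The other $n-1$ eigenvalues of $M(y_1)$ remain negative for small $\eta$. Also
\[
\delta_1=-x_\star^\top M(y_1)x_\star=-\eta^2f^\top M(y_1)f=O(\eta^2),\qquad \|\A(xx^\top)-b\|=O(\eta).
\]
Finally, $M(z_2)\to-Z^\circ-(\alpha/n-1)I/\rho\prec0$. Apply Lemma~\ref{lem:slow} with $\eta=(c/T)^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:mc}}
Identify $y$ with the $2\times3$ matrix $Y$ supported on the observed entries. Then $M(y)=\frac12\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)-I$, and dual feasibility means $\|Y\|_{\rm op}\le2$. A feasible $X$ has $\tr X\ge X_{11}+X_{33}\ge2$. Equality throughout forces $X=x_\star x_\star^\top$ with $x_\star=e_1+e_3$. The dual solutions are given by $Y_{11}=2$, $Y_{13}=0$ and $Y_{22}^2+Y_{23}^2\le4$. The center of this disc is strictly complementary.

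Let $\gamma_1=\sqrt{1-h^4(1+h)}$ and $\gamma_2=\sqrt{1-h^3(1+h)}$. Define $y_1$ and $x$ by
\[
Y=2\begin{pmatrix}\gamma_1&0&h^2\\0&\gamma_2&h^2\end{pmatrix},\qquad x=\big(1,\ h,\ \gamma_1,\ \gamma_2h,\ h^2(1+h)\big).
\]
Direct multiplication gives $M(y_1)x=0$. The matrix $M(y_1)+I$ is nonnegative and irreducible, and $x>0$, so condition (i) of Lemma~\ref{lem:slow} holds. Take $\eta=h^2$. Conditions (ii) and (iv) follow from $\delta_1=2-2\gamma_1=O(h^4)$, $\|\A(xx^\top)-b\|=O(h^2)$ and $d\ge h$.

At $z_2$ we have $Y_{11}\to2-(\alpha-2)/(2\rho)\in(-2,2)$ and $0<Y_{22}\le2-ch^2$, while the third column is $O(h^2)$. Hence $YY^\top=\diag(Y_{11}^2,Y_{22}^2)+O(h^4)\prec4I$, which is (iii). Apply Lemma~\ref{lem:slow} with $h=(c/T)^{1/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:spec}}
Let $J=r_p+2$ and $q=\bar r-1+Jr_c$, so that $q-r_p\ge\bar r+1$. Let $D$ be a $q\times q$ diagonal matrix with $D_{11}>\dots>D_{qq}\ge2$. On $\Sym^{3+q}$, keep the cost and constraints of \eqref{E} on the leading $3\times3$ block. Add the constraints $X_{1,3+i}=0$ and $X_{3+i,3+j}=D_{ij}$ for $1\le i\le j\le q$. The unique solution is $e_1e_1^\top\oplus D$. Complementarity forces the new multipliers to vanish, so $\Ys$ is the same segment and the problem is regular.

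Let $y_0$ and $x$ be $y^h$ and $x^h$ padded with zeros, and put $\tau=1/(1+\sigma^2)$. Let $V_0$ consist of $x$ and the first $\bar r-1$ new coordinate vectors. The kernel of $M(y_0)\preceq0$ is spanned by $x$ and all new coordinate vectors. For $X$ with range in this kernel, $\Phi(y_0,X)=\|\A X-b\|^2/(2\rho)$.

\emph{The first steps.} We claim that for $0\le t\le J$ the center is $y_0$, and $X_t$ is $\tau xx^\top$ plus the first $\bar r-1+tr_c$ diagonal entries of $D$. For $t=0$, this matrix is the unique least squares solution. Since $\tau<2$ and $r_p\le\bar r-1$, the term $\tau xx^\top$ goes into $\bar X_1$.

If the claim holds at $t<J$, then $\|s_t\|\ge2$, so the step is null. The matrix $M(z_{t+1})$ is block diagonal. Its leading block has top eigenvalue $o(1)$. Its trailing block is diagonal, with $D_{ii}/\rho$ at unfilled positions and zeros elsewhere. So $V_{t+1}$ spans $r_p$ filled coordinates and the next $r_c$ unfilled ones. Taking $\omega_{t+1}=1$ and fitting these coordinates exactly minimizes the residuals of the old and the new constraints simultaneously, and no other choice does. This proves the claim.

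\emph{The later steps.} Lemma~\ref{lem:pot} applies with the index of $X$ shifted by one, and the potential at step $J$ is $O(h^4)$. Hence $\sum_{t>J}\|s_t-s_{t-1}\|^2=O(h^4)$, and \eqref{eq:diag} holds for $t\ge J$.

Let $\pi_t=\prod_{J<i\le t}\min\{1,\omega_i\}$. Then $X_t\succeq\bar X_{t+1}\succeq\pi_t\bar X_{J+1}\succeq\pi_t\tau xx^\top$. The trailing block of $\bar X_{J+1}$ has at least $\bar r+1$ eigenvalues that are at least $2$. Also $X_t-X_{t-1}$ differs from $(\omega_t-1)\bar X_t$ by a matrix of rank at most $\bar r$. For $t>J$, its trailing block therefore has norm at least $2\pi_{t-1}|1-\omega_t|$. The map $\A$ reads every upper triangular entry of that block, so
\[
\|s_t-s_{t-1}\|\ge\pi_{t-1}|1-\omega_t|\ge\pi_{t-1}-\pi_t .
\]
By Cauchy--Schwarz, $1-\pi_t=O(h^2\sqrt t)$.

Put $R_t=X_t-\pi_t\tau xx^\top\succeq0$. The first constraint gives $(R_t)_{11}\le1-\pi_t+O(h^2)$. So \eqref{eq:res} and \eqref{eq:by} hold for $J\le t\le ch^{-4}$. Likewise $|(R_t)_{13}|=O(h(R_t)_{11}^{1/2})$, so $(X_t)_{13}\ge h/2$. For $t<J$ these bounds follow from the explicit iterates. Since $r\ge q+1$, we have $\|X_t-[X_t]_r\|\le(X_t)_{22}+(X_t)_{33}=O(h^2)$. Lemma~\ref{lem:cited}(a) and the choice $h=(c/T)^{1/4}$ complete the proof. \qed

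\end{document}
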